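# Sharp Bounds on Distributional Parameters in Triangular Systems under Combined Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper derives sharp bounds on the marginal distributions of potential outcomes, their joint distribution, and the distribution of treatment effects in a triangular system with a binary treatment. The instrument may have any support. The results cover all eight combinations of three restrictions proposed by Kim (2014a): stochastic monotonicity, conditional quadrant dependence, and monotone treatment response. They settle the cases left open there, correct the earlier bounds, and extend to bounded monotone welfare criteria. With a finitely valued instrument, quadrant dependence has no identifying power unless stochastic monotonicity is also imposed. When it does have power, it can tighten the bounds on the distribution of treatment effects, but it at most squares the attainable tail probabilities, simultaneously at all thresholds. The square is best possible.

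**Keywords:** Partial Identification, Triangular Systems, Distribution of Treatment Effects, Quadrant Dependence, Monotone Treatment Response

**JEL Classifications:** C14, C21, C26, C61

## 1 Introduction

Consider an outcome $Y$ and a binary treatment $D$ generated by
$$Y=m(D,\varepsilon_D),\qquad D=\mathbf 1[p(Z)\ge U], \tag{1}$$
where $Z$ is an instrument and $\varepsilon_0,\varepsilon_1,U$ are unobserved scalars. The potential outcomes are $Y_d=m(d,\varepsilon_d)$, and the treatment effect is $\Delta=Y_1-Y_0$. This paper asks what the data reveal, for the whole population, about the marginal distributions $F_0$ and $F_1$, the joint distribution $F$, and the distribution of treatment effects (DTE) $F_\Delta(\delta)=P(\Delta\le\delta)$. The last two describe who gains from a program and by how much.

Much of the literature on (1) concerns marginal distributions. Imbens and Rubin (1997) identify them for compliers, and Carneiro and Lee (2009) identify them conditionally on $U$. Blundell et al. (2007) and Kitagawa (2009) bound them for the population. Tan, Blanchet and Syrgkanis (2026) split the data constraints over intervals of $U$ to bound policy-relevant mean effects, and the same splitting is used below. For parameters of the joint distribution, Gautier and Hoderlein (2011) and Fan, Guerre and Zhu (2017) condition on the selection unobservables under large support conditions. Ober-Reynolds (2023) treats compliers, and Russell (2021) uses linear programming for discrete variables.

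A second literature restricts the dependence between two outcomes with known marginals. Under monotone treatment response (MTR), Arnold, Molchanov and Ziegel (2020) and Nutz and Wang (2022) bound the joint distribution, while Kim (2014b) and Côté and Wang (2026) bound the DTE. Frandsen and Lefgren (2021) and Mandel and Rodan (2026) study positive dependence.

The closest work is Kim (2014a), which brings these two lines together. It proposes bounds in (1) under negative stochastic monotonicity (NSM), conditional positive quadrant dependence (CPQD), and MTR. Its Section 4.2 leaves open the sharp bounds on $F$ and $F_\Delta$ when CPQD and MTR hold together, with or without NSM.

The main result here, Theorem 1, gives the sharp bounds under every subset of the three restrictions, for discrete, continuous and mixed instruments. The bounds on $F$ are in closed form, and those on $F_\Delta$ are integrals of minima over partitions of the line. The theorem also gives sharp bounds on $E[g(Y_0,Y_1)]$ for every bounded lower semicontinuous $g$ that falls in $Y_0$ and rises in $Y_1$. Such bounds do not follow from pointwise bounds on the DTE, which are generally not attained at several thresholds at once (Firpo and Ridder, 2019).

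Three conclusions differ from those of Kim (2014a). First, the worst case bounds given there are not sharp: in one example the earlier lower bound on the DTE is at most $.01$ and the sharp one is $.98$. Second, the earlier lower bound on $F$ under CPQD can exclude the true value. In fact, without NSM, CPQD has no identifying power when the instrument takes finitely many values. Third, with NSM or a continuous instrument, CPQD can tighten the bounds on the DTE. Theorem 2 determines the largest possible gain.

Section 2 sets out the model, and Section 3 derives the bounds. Section 4 treats testable implications and the identifying power of CPQD. Section 5 gives numerical examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Basic Model and Assumptions

### 2.1 Model

Normalize $U\sim\mathrm{Unif}(0,1)$, so that $p(z)=P(D=1\mid Z=z)$. The following conditions are maintained.

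**M.1 (Monotonicity)** Each $m(d,\cdot)$ is strictly increasing.

**M.2 (Continuity)** Each $\varepsilon_d$ has an absolutely continuous distribution.

**M.3 (Exogeneity)** $Z$ is independent of $(\varepsilon_0,\varepsilon_1,U)$.

**M.4 (Propensity Score)** $p(Z)$ is not almost surely constant.

Kim (2014a) also requires $p$ to be continuous and, for CPQD, to be bounded away from $0$ and $1$. Neither condition is needed here.

A *structure* is a Borel kernel $u\mapsto\pi_u$, giving the law of $(Y_0,Y_1)$ conditional on $U=u$, for which $F_0$ and $F_1$ are continuous. Every model satisfying M.1–M.2 defines a structure. Conversely, every structure comes from such a model: with $\Phi$ the standard normal distribution function, take $\varepsilon_d=\Phi^{-1}(F_d(Y_d))$ and $m(d,e)=F_d^{-1}(\Phi(e))$. Statements about $u$ are understood to hold outside a null set.

### 2.2 Objects of Interest and Assumptions

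By M.1, the restrictions can be written in terms of potential outcomes.

**NSM** For all $y$ and $d$, $P(Y_d\le y\mid U=u)$ is nondecreasing in $u$.

**CPQD** Each $\pi_u$ is positively quadrant dependent (PQD): its distribution function is at least the product of its marginal distribution functions.

**MTR** $P(Y_1\ge Y_0)=1$.

Fix any subset $\mathcal R$ of these restrictions, and suppose that the true structure satisfies $\mathcal R$. A structure is *admissible* if it satisfies $\mathcal R$ and reproduces the law of $(Y,D,Z)$. The identified set $\mathcal I(\mathcal R)$ consists of the laws $\int_0^1\pi_u\,du$ of admissible structures. The *sharp bounds* on a parameter are its infimum and supremum over $\mathcal I(\mathcal R)$.

Besides $F_d$, $F$ and $F_\Delta$, I consider $E[g(Y_0,Y_1)]$ for a *gain function* $g$. This means a function $g:\mathbb R^2\to[0,1]$ that is nonincreasing in $y_0$ and nondecreasing in $y_1$. Examples are $\mathbf 1[y_1-y_0>\delta]$ and a bounded loss-averse utility of $y_1-y_0$. A *loss function* is one minus a gain function.

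### 2.3 Classical Bounds

The distribution function of any coupling of $G_0$ and $G_1$ lies between the Fréchet–Hoeffding bounds $\max\{G_0(y_0)+G_1(y_1)-1,0\}$ and $\min\{G_0(y_0),G_1(y_1)\}$. The comonotone coupling attains the upper bound. It is PQD, and it satisfies MTR whenever $G_1\le G_0$.

The DTE obeys the bounds of Makarov (1981), brought to this setting by Fan and Park (2010):
$$\sup_a\,[G_1(a+\delta)-G_0(a)]\le P(\Delta\le\delta)\le 1+\inf_a\,[G_1(a+\delta)-G_0(a)].$$
Zhang and Richardson (2024) discuss the care that atoms require. The conditional distributions below may have atoms.

## 3 Sharp Bounds

I first describe what the data and each restriction imply at a given value of $U$, and then combine these implications.

### 3.1 Worst Case

Let $\mathcal P$ be the closed support of $p(Z)$, with endpoints $\underline p<\overline p$. Call each connected component of $(0,1)\setminus\mathcal P$ a *cell*. The cell $(0,\underline p)$ contains the always-takers, the cell $(\overline p,1)$ contains the never-takers, and every other cell is a group of compliers. If $\underline p=0$ or $\overline p=1$, statements about the empty group are to be ignored.

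To *average* a structure is to replace $\pi_u$, on each cell, by its mean over that cell. This leaves $\int\pi_u\,du$ unchanged. Let $G_d(\cdot|u)$ be the marginal distribution functions after averaging. For $p\in\mathcal P$, M.3 gives
$$\begin{aligned}J_1(y,p)&:=P(Y\le y,D=1\mid p(Z)=p)=\int_0^pG_1(y|u)\,du,\\ J_0(y,p)&:=P(Y\le y,D=0\mid p(Z)=p)=\int_p^1G_0(y|u)\,du,\end{aligned}\tag{2}$$
where the versions continuous in $p$ are used. These functions describe the whole law of $(Y,D)$ given $Z$.

The right sides of (2) are linear in $p$ on each cell. So set $J_1(y,0)=J_0(y,1)=0$, interpolate linearly across cells, and differentiate. This proves the following standard fact.

**Lemma 1.** *A structure reproduces the data if and only if its averaged marginals satisfy $G_1(y|u)=\partial_uJ_1(y,u)$ on $(0,\overline p)$ and $G_0(y|u)=-\partial_uJ_0(y,u)$ on $(\underline p,1)$.*

Write $(A,K_1)$ for the distribution functions of $(Y_0,Y_1)$ among always-takers, and $(K_0,N)$ for those among never-takers. Only $A$ and $N$ are unidentified. All four are continuous, because $F_0$ and $F_1$ are. Conversely, continuous $A$ and $N$ give continuous
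$$F_0=\underline pA+J_0(\cdot,\underline p),\qquad F_1=J_1(\cdot,\overline p)+(1-\overline p)N.$$

### 3.2 Negative Stochastic Monotonicity

Averaging over intervals preserves monotonicity, so under NSM each $G_d(y|u)$ is nondecreasing in $u$. Let $H_0$ be the weak limit of $G_0(\cdot|u)$ as $u\downarrow\underline p$, and let $H_1$ be the weak limit of $G_1(\cdot|u)$ as $u\uparrow\overline p$. Both are identified. A choice of $(A,N)$ keeps the $G_d$ monotone on all of $(0,1)$ exactly when
$$A\le H_0,\qquad N\ge H_1.\tag{3}$$
The true $A$ and $N$ satisfy (3), so no mass escapes in these monotone limits. Thus $H_0$ and $H_1$ are proper distribution functions.

### 3.3 Conditional Positive Quadrant Dependence

Under CPQD, the averaged distribution function on a cell $I$ is at least
$$\frac1{|I|}\int_IP(Y_0\le y_0\mid U=u)\,P(Y_1\le y_1\mid U=u)\,du.$$
Kim (2014a) applies Chebyshev's integral inequality to bound such an expression below by the product of the two averages. The inequality requires the two factors to move together in $u$. NSM guarantees this, so under NSM and CPQD the averaged law on each cell is PQD.

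Without NSM, the averaged law can be arbitrary. Any law on $\mathbb R^2$ is the image of the uniform law on $I$ under a Borel map $\varphi$, and the point mass at $\varphi(u)$ is PQD. Quadrant dependence therefore restricts the averaged structure precisely on
$$\mathcal U=\begin{cases}\emptyset&\text{if CPQD is not imposed},\\ \mathcal P&\text{if CPQD is imposed without NSM},\\ (0,1)&\text{if CPQD and NSM are both imposed.}\end{cases}$$

### 3.4 Monotone Treatment Response

Averaging preserves MTR. Hence MTR implies $G_1(\cdot|u)\le G_0(\cdot|u)$, and in particular
$$A\ge K_1,\qquad N\le K_0.\tag{4}$$

For marginals $G_1\le G_0$, define
$$T(y_0,y_1)=\sup_{t\in\mathbb R}\big\{G_1(t\wedge y_1)-(G_0(t)-G_0(y_0))^+\big\}.$$
This is the lower bound studied by Arnold, Molchanov and Ziegel (2020) and Nutz and Wang (2022). It also appears in Kim (2014a).

A coupling satisfies MTR if and only if its distribution function is at least $T$. Indeed, under MTR the event $\{Y_1\le t\wedge y_1\}$ is contained in $\{Y_0\le y_0,Y_1\le y_1\}\cup\{y_0<Y_0\le t\}$. Conversely, $T(t,t)\ge G_1(t)$, so the bound forces $P(Y_1\le t<Y_0)=0$ for every $t$.

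Both dependence restrictions are thus lower bounds on a distribution function. Put
$$Q_u[G_0,G_1](y_0,y_1)=\max\left\{\begin{array}{l}0,\quad G_0(y_0)+G_1(y_1)-1,\\ \mathbf 1[u\in\mathcal U]\,G_0(y_0)G_1(y_1),\\ \mathbf 1[\mathrm{MTR}\in\mathcal R]\,T(y_0,y_1)\end{array}\right\}.\tag{5}$$
Let $\Gamma_u[G_0,G_1]$ be the set of couplings whose distribution function is at least (5). These are the couplings that are PQD if $u\in\mathcal U$ and satisfy MTR if it is imposed.

**Lemma 2.** *A law belongs to $\mathcal I(\mathcal R)$ if and only if it equals $\int_0^1\pi_u\,du$ for a Borel kernel with $\pi_u\in\Gamma_u[G_0(\cdot|u),G_1(\cdot|u)]$. Here the $G_d$ are those of Lemma 1, completed by any continuous distribution functions $A$ and $N$ that satisfy (3) if NSM is imposed and (4) if MTR is imposed. The set $\mathcal I(\mathcal R)$ is convex.*

**Proof.** See the Appendix. ∎

### 3.5 Bounds under Any Combination

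Extend the functions to infinite arguments by setting $G_d(-\infty)=0$, $G_d(\infty)=1$, and
$$Q(-\infty,\cdot)=Q(\cdot,-\infty)=0,\qquad Q(\cdot,\infty)=G_0,\qquad Q(\infty,\cdot)=G_1.\tag{6}$$
For $a\le a'$ and $b\le b'$ in $[-\infty,\infty]$, the function $Q=Q_u[G_0,G_1]$ satisfies
$$\begin{aligned}0&\le Q(a',b)-Q(a,b)\le G_0(a')-G_0(a),\\ 0&\le Q(a,b')-Q(a,b)\le G_1(b')-G_1(b).\end{aligned}\tag{7}$$
At finite arguments, (7) holds for each term in (5) and each term in $T$, and it is preserved by suprema. At infinite arguments, it says that $Q$ lies between the Fréchet–Hoeffding bounds. For the term $T$, the upper bound follows from $G_1\le G_0$.

A maximum of distribution functions need not be a distribution function. This is the obstacle to combining CPQD with MTR, and the argument below avoids it by using only (6) and (7).

Consider two kinds of quadrants, with infinite $a$ and $b$ allowed, and the upper bounds that $Q$ places on their probabilities:
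$$\begin{aligned}R^+(a,b)&=\{y_0\le a,\ y_1>b\},&\kappa^+(a,b)&=G_0(a)-Q(a,b),\\ R^-(a,b)&=\{y_0>a,\ y_1\le b\},&\kappa^-(a,b)&=G_1(b)-Q(a,b).\end{aligned}$$
The least cost of covering a function $g$ with finitely many quadrants is
$$V^\pm(g)=\inf\Big\{\sum_j\lambda_j\kappa^\pm(a_j,b_j):\ \lambda_j\ge0,\ \sum_j\lambda_j\mathbf 1_{R^\pm(a_j,b_j)}\ge g\Big\}.\tag{8}$$
For the DTE, staircase covers will suffice. Taking infima over finite partitions $-\infty=a_0<a_1<\dots<a_n=\infty$, define
$$W^+(\delta)=\inf\sum_{k=1}^n\kappa^+(a_k,a_{k-1}+\delta),\qquad W^-(\delta)=\inf\sum_{k=1}^n\kappa^-(a_{k-1},a_k+\delta).\tag{9}$$
Partitions with $n=2$ give the Makarov bounds. Under MTR alone, $1-W^+$ corresponds to the bound of Kim (2014b).

**Lemma 3.** *Let $G_0$ and $G_1$ be distribution functions and let $Q$ satisfy (6)–(7). Let $\Gamma$ be the set of couplings whose distribution function is at least $Q$.*

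*(a) Suppose a Borel measure $\sigma$ on $\mathbb R^2$ satisfies $\sigma(R^+(a,b))\le\kappa^+(a,b)$ for all $a,b$. Then there is one $\pi\in\Gamma$ such that $\int g\,d\pi\ge\int g\,d\sigma$ for every upper semicontinuous gain function $g$.*

*(b) For every such $g$, $\max_{\pi\in\Gamma}\int g\,d\pi=V^+(g)$.*

*(c) $\max_{\pi\in\Gamma}\pi\{y_1-y_0\ge\delta\}=W^+(\delta)$.*

*(d) $\inf_{\pi\in\Gamma}\pi\{y_0\le a,y_1\le b\}=Q(a,b)$ for $a,b\in\mathbb R$.*

*Parts (a)–(c) also hold with the superscript $-$, loss functions, and the event $\{y_1-y_0\le\delta\}$.*

**Proof.** See the Appendix. ∎

When $Q$ is a distribution function, part (a) is a form of the known decomposition of bivariate orthant dominance into monotone shifts and changes in dependence (Meyer and Strulovici, 2015; Marling et al., 2018). Part (b) is related to the transport dualities of Bartl et al. (2017) and Ansari et al. (2022).

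It remains to optimize over $A$ and $N$. Conditions (3) and (4) give the following envelopes.

| | $G_0^L(\cdot\vert u)$ | $G_0^U(\cdot\vert u)$ | $G_1^L(\cdot\vert u)$ | $G_1^U(\cdot\vert u)$ |
|---|---|---|---|---|
| $u<\underline p$ | $K_1$ if MTR, else $0$ | $H_0$ if NSM, else $1$ | $K_1$ | $K_1$ |
| $\underline p<u<\overline p$ | $G_0(\cdot\vert u)$ | $G_0(\cdot\vert u)$ | $G_1(\cdot\vert u)$ | $G_1(\cdot\vert u)$ |
| $u>\overline p$ | $K_0$ | $K_0$ | $H_1$ if NSM, else $0$ | $K_0$ if MTR, else $1$ |

The constant functions $0$ and $1$ represent mass at $+\infty$ and $-\infty$. Formulas (5), (6), (8) and (9) are applied to them unchanged.

Compute $V_u^+$ and $W_u^+$ from the pair $(G_0^U,G_1^L)$ at $u$ and its function $Q_u$. Compute $V_u^-$ and $W_u^-$ in the same way from $(G_0^L,G_1^U)$.

**Theorem 1.** *Assume M.1–M.4 and any subset $\mathcal R$ of NSM, CPQD and MTR. The following bounds are sharp, and every value strictly between a pair of bounds is attained.*

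*(i) Marginal distributions:*
$$\int_0^1G_d^L(y|u)\,du\le F_d(y)\le\int_0^1G_d^U(y|u)\,du.$$

*(ii) Joint distribution:*
$$\int_0^1Q_u[G_0^L,G_1^L](y_0,y_1)\,du\le F(y_0,y_1)\le\int_0^1\min\{G_0^U(y_0|u),G_1^U(y_1|u)\}\,du.$$
*In the upper bounds of (i) and (ii), $H_0$ is replaced by its left limit wherever it jumps.*

*(iii) Distribution of treatment effects:*
$$1-\lim_{\delta'\downarrow\delta}\int_0^1W_u^+(\delta')\,du\le F_\Delta(\delta)\le\int_0^1W_u^-(\delta)\,du.$$

*(iv) For every lower semicontinuous gain function $g$,*
$$1-\int_0^1V_u^-(1-g)\,du\le E[g(Y_0,Y_1)]\le\lim_{k\to\infty}\int_0^1V_u^+(g_k)\,du,$$
*where $(g_k)$ is any sequence of upper semicontinuous gain functions increasing to $g$.*

**Proof.** See the Appendix. ∎

For continuous $g$ one can take $g_k=g$. In general, $g_k(v)=\inf_w\{g(v+w)+k|w|\}$ is a valid choice. Part (i) is essentially contained in Blundell et al. (2007) and Kim (2014a), and is included for completeness. With a finitely valued instrument, all the integrals are finite sums.

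**Remark 1.** Part (iv) decides when one-sided statements about the DTE can hold at several thresholds together. Some admissible structure has $F_\Delta(\delta_j)>t_j$ for all $j=1,\dots,J$ if and only if
$$\sum_j\lambda_jt_j<\int_0^1V_u^-\Big(\sum_j\lambda_j\mathbf 1[y_1-y_0\le\delta_j]\Big)du$$
for every probability vector $\lambda$. The right side is the supremum of $\sum_j\lambda_jF_\Delta(\delta_j)$. The claim therefore follows by separating the convex set of attainable vectors from the open orthant above $(t_j)$.

## 4 Discussion

### 4.1 Testable Implications

The cell representation gives everything that $\mathcal R$ adds to the testable content of the model.

**Corollary 1.** *Data generated under M.1–M.4 are compatible with $\mathcal R$ if and only if both of the following hold.*

*(a) If NSM is imposed, then for every $y$, $G_1(y|\cdot)$ is nondecreasing on $(0,\overline p)$ and $G_0(y|\cdot)$ is nondecreasing on $(\underline p,1)$. In addition, $H_0$ is proper if $\underline p>0$, and $H_1$ is proper if $\overline p<1$.*

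*(b) If MTR is imposed, then $G_1(\cdot|u)\le G_0(\cdot|u)$ on $(\underline p,\overline p)$.*

**Proof.** Necessity was shown in Section 3. For sufficiency, choose $(A,N)$ as follows.

If MTR is imposed, take $A=K_1$ and $N=K_0$. When NSM is also imposed, (3) holds because $K_1\le G_1(\cdot|u)\le G_0(\cdot|u)\le K_0$ on $(\underline p,\overline p)$. If NSM is imposed without MTR, convolve $H_0$ with $\mathrm{Unif}(0,1)$ and $H_1$ with $\mathrm{Unif}(-1,0)$ to get $A$ and $N$. If neither is imposed, take any continuous pair.

In each case, the comonotone coupling at every $u$ gives an admissible structure. ∎

In particular, adding CPQD never makes the model incompatible with the data.

### 4.2 The Identifying Power of CPQD

Suppose that NSM is not imposed and $\mathcal P$ has Lebesgue measure zero, as it does for a finitely valued instrument. Then $\mathcal U$ is a null set. By Lemma 2, adding CPQD leaves the entire identified set unchanged, with or without MTR.

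In the other cases CPQD can matter for the DTE. The next result gives the exact limit of its effect.

**Theorem 2.** *Let $\mathcal R\subset\{\mathrm{NSM},\mathrm{MTR}\}$, and let $\Psi$ be the DTE of any law in $\mathcal I(\mathcal R)$. There are two laws in $\mathcal I(\mathcal R\cup\{\mathrm{CPQD}\})$, with the same marginals as that law, whose DTEs $\Psi^+$ and $\Psi^-$ satisfy*
$$1-\Psi^+(\delta)\ge(1-\Psi(\delta))^2,\qquad\Psi^-(\delta)\ge\Psi(\delta)^2\qquad\text{for all }\delta.$$
*Consequently, if $[\ell,h]$ and $[\tilde\ell,\tilde h]$ are the sharp bounds on $F_\Delta(\delta)$ without and with CPQD, then*
$$\ell\le\tilde\ell\le1-(1-\ell)^2,\qquad h^2\le\tilde h\le h.$$
*For each such $\mathcal R$, the equality $\tilde\ell=1-(1-\ell)^2$ can occur for every $\ell\in(0,1)$, and $\tilde h=h^2$ can occur for every $h\in(0,1)$.*

**Proof.** See the Appendix. ∎

Thus, for any distribution of effects that is possible without CPQD, some distribution possible with CPQD stochastically dominates the smaller of two independent draws from it.

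## 5 Numerical Examples

All values in this section are exact. Write $w=\overline p-\underline p$.

**Example 1 (The earlier worst case bounds are not sharp).** Let $\mathcal P=[\underline p,\overline p]$ and $M>0$. Set $Y_0=-MU+\xi_0$ and $Y_1=-MU+1+\xi_1$, where $U,\xi_0,\xi_1$ are independent and uniform on $(0,1)$.

For $u\in\mathcal P$, the supports of the identified conditional marginals force $\Delta\le2$. With $\mathcal R=\emptyset$, the sharp lower bound on $F_\Delta(2)$ is therefore $w$.

The lower bound in Theorem 1 of Kim (2014a) is a supremum over $z$ of a sum of two Makarov terms, one for each value of $D$. Each term is at most
$$\sup_y\big[P(Y_1\le y,D=d\mid z)-P(Y_0\le y-2,D=d\mid z)\big]\le\sup_yP(y-2<Y_0\le y-1)\le\frac1M.$$
With $M=200$ and $\mathcal P=[.01,.99]$, that bound is at most $.01$, while the sharp bound is $.98$. The gain comes from conditioning on $U$, as in Fan, Guerre and Zhu (2017).

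**Example 2 (The earlier CPQD bound can fail).** Let $\mathcal P=\{1/4,3/4\}$. Given $U$, let $(Y_0,Y_1)$ be uniform on $(0,1)\times(3,4)$ if $U\le1/2$, and uniform on $(1,2)\times(2,3)$ otherwise. The outcomes are conditionally independent, so CPQD holds. Also $F(1,3)=0$.

The lower bound on $F(1,3)$ in Theorem 2 of Kim (2014a) is at least
$$P\big(Y\le1\mid D=0,\,p(Z)=\tfrac14\big)\;P\big(Y_1\le3,\ \tfrac14<U\le\tfrac34\big)=\tfrac13\cdot\tfrac14>0.$$

**Example 3 (CPQD tightens the DTE bounds).** Let $Y_0\sim\mathrm{Unif}(0,1)$ be independent of $U$, let $Y_1=Y_0+1$, and fix $t\in(0,1)$. Every coupling of these marginals satisfies MTR. Up to null sets,
$$\{\Delta\le t\}\subset R^-(1-t,1+t),\qquad\{\Delta\ge2-t\}\subset R^+(t,2-t).$$
Each event therefore has probability at most $t$, and at most $t^2$ under PQD. For each event, a cyclic shift of ranks attains $t$.

If $\mathcal P=[0,1]$, the first assertion of Theorem 2 shows that $t^2$ is attained under CPQD. So for every $\mathcal R\subset\{\mathrm{NSM},\mathrm{MTR}\}$, adding CPQD lowers the upper bound on $F_\Delta(t)$ from $t$ to $t^2$. It also raises the lower bound on $F_\Delta(2-t)$ from $1-t$ to $1-t^2$.

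If instead $\mathcal P=[\underline p,\overline p]\subset(0,1)$ and $\mathcal R=\emptyset$, the upper bound falls from $1-w+wt$ to $1-w+wt^2$. This contradicts the claim in Theorem 2 of Kim (2014a) that CPQD leaves the sharp DTE bounds unchanged.

**Example 4 (All eight combinations).** Let $Y_0\sim\mathrm{Unif}(0,1)$ be independent of $U$, and let $Y_1=Y_0+1/4$. The table gives the sharp lower bound on $F_\Delta(1/2)$. The calculation is in the Appendix.

| Restrictions | $\mathcal P=\{.1,.9\}$ | $\mathcal P=[.1,.9]$ |
|---|---|---|
| None | .20 | .20 |
| CPQD | .20 | .35 |
| MTR | .40 | .40 |
| CPQD + MTR | .40 | .45 |
| NSM | .25 | .25 |
| NSM + CPQD | .4375 | .4375 |
| NSM + MTR | .50 | .50 |
| NSM + CPQD + MTR | .5625 | .5625 |

In this example, whenever CPQD has identifying power, CPQD and MTR together give a strictly tighter bound than either gives separately.

## 6 Conclusion

This paper has derived sharp bounds in a triangular system under every combination of NSM, CPQD and MTR, with no condition on the support of the instrument beyond relevance. Averaging over the gaps in that support shows where quadrant dependence is informative. Covering by quadrants then handles it together with monotone response.

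Some questions remain. The bounds for a general gain function are integrals of linear program values, not closed forms. Nonmonotone functionals, such as the variance of $\Delta$ or the probability that it lies in a bounded interval, are covered only implicitly by Lemma 2. Estimation and inference are not addressed.

## Appendix

### Proof of Lemma 2

Take an admissible structure and average it. By Sections 3.1–3.4, the result has the stated form and the same unconditional law.

Conversely, take a kernel of the stated form. Its unconditional marginals are continuous, and it reproduces the data by Lemma 1. It satisfies MTR if that is imposed, and by (3) it satisfies NSM if that is imposed. If both CPQD and NSM are imposed, it satisfies CPQD because $\mathcal U=(0,1)$.

If CPQD is imposed without NSM, replace the kernel on each of the countably many cells by point masses with the same average, as in Section 3.3. This gives CPQD. It changes neither the data nor the unconditional law, so it also preserves MTR.

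For convexity, mix two kernels of the stated form. The conditions on $(A,N)$ and MTR are preserved. At each $u$ the two kernels share at least one marginal, and with one marginal fixed the PQD inequalities are linear in the joint law. So PQD is preserved too. ∎

### Proof of Lemma 3

Conditions (6)–(7) are symmetric in the two coordinates, so the statements with superscript $-$ follow by exchanging coordinates. Write $\kappa=\kappa^+$. By (7), $\kappa$ is nonnegative, nondecreasing in $a$, and nonincreasing in $b$.

**Part 1. A finite grid.** Take $-\infty=a_0<\dots<a_n=\infty$ and $b_j=a_j+\delta$. The value of $\delta$ matters only in (c). For $1\le i,j\le n$, let $B_{ij}$ be the box $(a_{i-1},a_i]\times(b_{j-1},b_j]$ in $\mathbb R^2$, and put
$$\mu_i=G_0(a_i)-G_0(a_{i-1}),\qquad\nu_j=G_1(b_j)-G_1(b_{j-1}),\qquad\kappa_{ij}=\kappa(a_i,b_{j-1}).$$
Then $\kappa_{i1}=\sum_{k\le i}\mu_k$ and $\kappa_{nj}=\sum_{l\ge j}\nu_l$. By (7),
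$$\kappa_{i+1,j}-\mu_{i+1}\le\kappa_{ij},\qquad\kappa_{i,j-1}-\nu_{j-1}\le\kappa_{ij}.\tag{10}$$

For a nonnegative array $s$, let $S_{ij}(s)=\sum_{k\le i,\,l\ge j}s_{kl}$. Call $s$ *feasible* if $S_{ij}(s)\le\kappa_{ij}$ for all $i,j$. Say that $t$ *dominates* $s$ if $\sum\gamma_{ij}t_{ij}\ge\sum\gamma_{ij}s_{ij}$ for every nonnegative array $\gamma$ that is nonincreasing in $i$ and nondecreasing in $j$.

*Claim: every feasible $s$ is dominated by a feasible $t$ with marginals $\mu$ and $\nu$.*

Adding mass at $(n,1)$ changes only $S_{n1}$, and $\kappa_{n1}=1$. So the compact set of feasible arrays of mass one that dominate $s$ is nonempty. Choose $t$ in this set to maximize $\sum(j-i)t_{ij}$.

Suppose $S_{i1}(t)<\kappa_{i1}$ for some $i$, and take the largest such $i$. Then $i<n$ and $c:=\sum_lt_{i+1,l}>\mu_{i+1}$. Let $j$ be the smallest index with $t_{i+1,j}>0$. For $l\le j$, (10) gives
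$$S_{il}(t)=S_{i+1,l}(t)-c<\kappa_{i+1,l}-\mu_{i+1}\le\kappa_{il}.$$
Moving a small mass from $(i+1,j)$ to $(i,j)$ raises only these sums. The move preserves feasibility and domination and raises the objective, a contradiction.

Suppose next that $S_{nj}(t)<\kappa_{nj}$ for some $j$, and take the smallest such $j$. Then $j>1$ and $c:=\sum_kt_{k,j-1}>\nu_{j-1}$. Let $i$ be the largest index with $t_{i,j-1}>0$. For $k\ge i$,
$$S_{kj}(t)=S_{k,j-1}(t)-c<\kappa_{k,j-1}-\nu_{j-1}\le\kappa_{kj}.$$
Moving a small mass from $(i,j-1)$ to $(i,j)$ gives the same contradiction. This proves the claim.

**Part 2. Passing to the limit.** Let the finite points of the $r$th grid be the multiples of $2^{-r}$ in $[-r,r]$. Let $s^r$ be any feasible array on this grid, and let $t^r$ be given by the claim. Spread the mass $t^r_{ij}$ over $B_{ij}$ as the product of the normalized restrictions of $G_0$ and $G_1$. The resulting law $\pi^r$ has marginals $G_0$ and $G_1$, and its distribution function is at least $Q$ at the grid points.

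By tightness, a subsequence converges weakly to a coupling $\pi$. Lower-left quadrants are closed, so the portmanteau theorem shows that the distribution function of $\pi$ is at least $Q$ at the points of every grid. Right-continuity of that function and monotonicity of $Q$ extend the inequality to $\mathbb R^2$. Thus $\pi\in\Gamma$.

For an upper semicontinuous gain function $g$, put $g^r_{ij}=\sup_{B_{ij}}g$. This array is nonincreasing in $i$ and nondecreasing in $j$. If $f\ge g$ is bounded and continuous, its box suprema converge to $f$ uniformly on compact sets. Along the subsequence, domination and tightness therefore give
$$\limsup_r\sum g^r_{ij}s^r_{ij}\le\limsup_r\sum g^r_{ij}t^r_{ij}\le\int f\,d\pi.$$
Letting $f$ decrease to $g$ yields
$$\int g\,d\pi\ge\limsup_r\sum g^r_{ij}s^r_{ij}.\tag{11}$$

**Part 3. The four statements.**

(a) The array $s^r_{ij}=\sigma(B_{ij})$ is feasible, and $\sum g^r_{ij}s^r_{ij}\ge\int g\,d\sigma$. Apply (11), noting that $\pi$ does not depend on $g$.

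(b) Every $\pi\in\Gamma$ gives $R^+(a,b)$ probability at most $\kappa(a,b)$, so $\int g\,d\pi\le V^+(g)$. For the reverse inequality, let $s^r$ maximize $\sum g^r_{ij}s_{ij}$ over feasible arrays. By finite linear programming duality, the maximum equals
$$\min\Big\{\sum\lambda_{ij}\kappa_{ij}:\ \lambda\ge0,\ \sum_{i\ge k,\,j\le l}\lambda_{ij}\ge g^r_{kl}\ \text{ for all }k,l\Big\}.$$
Each such $\lambda$ defines a cover of $g$ as in (8). So the maximum is at least $V^+(g)$, and (11) applies.

(c) The quadrants $R^+(a_k,a_{k-1}+\delta)$ cover $\{y_1-y_0\ge\delta\}$, which gives the upper bound. For attainment, define on each grid
$$\ell_0=0,\qquad\ell_k=\min_{0\le i<k}\{\ell_i+\kappa(a_k,b_i)\}.$$
Since $\kappa$ is nonnegative and nondecreasing in $a$, the sequence $\ell_k$ is nondecreasing. Put $s_{kk}=\ell_k-\ell_{k-1}$, with zeros off the diagonal. Then $S_{ij}(s)=\ell_i-\ell_{j-1}\le\kappa_{ij}$ for $j\le i$, and $S_{ij}(s)=0$ otherwise. So $s$ is feasible.

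The total mass of $s$ is $\ell_n$, which is the cost of some partition and hence at least $W^+(\delta)$. Every diagonal box meets $\{y_1-y_0\ge\delta\}$. Now apply (11) to the indicator of that set.

(d) For $b'>b$, place mass $\kappa(a,b')$ at the point $(a,b')$. By the monotonicity of $\kappa$, this measure satisfies the hypothesis of (a). So some $\pi\in\Gamma$ has
$$\pi(R^+(a,b))\ge\pi\{y_0\le a,\ y_1\ge b'\}\ge\kappa(a,b').$$
By (7) and the right-continuity of $G_1$, $\kappa(a,b')\to\kappa(a,b)$ as $b'\downarrow b$. Subtracting from $G_0(a)$ proves (d). ∎

### Proof of Theorem 1

Each parameter is linear in the joint law. The statement about intermediate values therefore follows from the convexity of $\mathcal I(\mathcal R)$. By Lemma 2, the contributions of $(0,\underline p)$, $(\underline p,\overline p)$ and $(\overline p,1)$ can be optimized separately.

I use the following selection theorem (Bertsekas and Shreve, 1978, Propositions 7.47, 7.49 and 7.50). Let $X$ be a Polish space, let $C\subset(0,1)\times X$ be Borel with nonempty sections $C_u$, and let $\phi$ be a bounded Borel function on $X$. Then $u\mapsto\sup_{C_u}\phi$ is Lebesgue measurable. Moreover, for each $\eta>0$ there is a Borel map $u\mapsto x_u$ such that $x_u\in C_u$ and $\phi(x_u)\ge\sup_{C_u}\phi-\eta$ for almost every $u$.

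**Part 1. The range $(\underline p,\overline p)$.** Both marginals are identified here. Let $X$ be the space of laws on $\mathbb R^2$ with the weak topology. The set $\{(u,\pi):\pi\in\Gamma_u\}$ is Borel, since it is described by the marginal and PQD conditions at rational points and, under MTR, by $\pi\{y_1\ge y_0\}=1$. Its sections contain the comonotone coupling.

By the selection theorem, the optimum of each integral is the integral of the pointwise optima. Lemma 3(d) gives the lower bound in (ii), and the comonotone coupling gives the upper bound. Lemma 3(b), applied to the loss function $1-g$, gives the lower bound in (iv). For the upper bound, monotone convergence gives
$$\sup_{\pi\in\Gamma_u}\int g\,d\pi=\sup_k\,\max_{\pi\in\Gamma_u}\int g_k\,d\pi=\lim_kV_u^+(g_k).\tag{12}$$
Monotone convergence also allows this limit to be taken outside the integral over $u$.

**Part 2. Never-takers.** Call a law *allowed* if it lies in $\Gamma_u[K_0,N]$ for some $N$ permitted by Lemma 2. This set does not vary with $u>\overline p$, so it suffices to optimize over allowed laws.

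*The upper bounds in (i) and (ii), and the lower bound in (iv).* These require $Y_1$ to be as small as possible.

Under MTR, the best choice is $Y_1=Y_0$. It is PQD, and it is allowed under NSM because the true $N$ satisfies $H_1\le N\le K_0$. It gives the stated values in (i) and (ii). It is also the only member of $\Gamma_u[K_0,K_0]$, so Lemma 3(b) gives the value in (iv).

Without MTR, couple $K_0$ comonotonically with the true $N$, and subtract a constant tending to infinity from $Y_1$. These laws are allowed. They approach the stated values in (i) and (ii), and the lower bound $\int g(x,-\infty)\,dK_0(x)$ in (iv).

This last value agrees with the formula. When $G_1^U\equiv1$, every nonempty quadrant $R^-(a,b)$ costs $1-K_0(a)$. So (8) reduces to approximating the monotone function $1-g(\cdot,-\infty)$ from above by monotone step functions. Since $K_0$ is continuous, $V_u^-(1-g)=\int[1-g(x,-\infty)]\,dK_0(x)$.

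*The lower bounds in (i) and (ii), and the upper bound in (iv).* Without NSM, take $Y_1=Y_0+c$ and let $c\to\infty$. Then $N(y)$ and the joint distribution function tend to zero. The mean of $g$ tends to its upper bound $\int g(x,\infty)\,dK_0(x)$, which equals $\lim_kV_u^+(g_k)$ by the calculation just made.

Now impose NSM. For general marginals and finite $a,b$, (5) gives
$$\kappa^+(a,b)=\min\Big\{G_0(a),\ 1-G_1(b),\ G_0(a)(1-G_1(b)),\ \inf_t\,[G_0(a\vee t)-G_1(b\wedge t)]\Big\}.\tag{13}$$
The third entry is present only if $u\in\mathcal U$, and the fourth only under MTR. Thus $\kappa^+$ is nondecreasing in $G_0$ and nonincreasing in $G_1$, and by (6) the same holds at infinite arguments. Every allowed law therefore obeys the quadrant bounds computed from $(K_0,H_1)$. Together with (3), this proves that the bounds are valid.

For sharpness, apply Lemma 3 and (12) to $\Gamma_u[K_0,H_1]$. Since $H_1$ may have atoms, it remains to approximate each member $(Y_0,Y_1)$ of this set by allowed laws. Let $\xi\sim\mathrm{Unif}(0,1)$ be independent of $(Y_0,Y_1)$, and put
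$$Y_1^r=\begin{cases}Y_1-\xi/r&\text{without MTR},\\ \max\{Y_0,\ Y_1-\xi/r\}&\text{with MTR}.\end{cases}$$
Then $Y_1^r$ has a continuous distribution and $Y_1^r\uparrow Y_1$. So (3) holds, as does MTR when it is imposed.

Both operations preserve PQD. For the subtraction, condition on $\xi$. For the maximum, let $(Y_0,Y')$ be PQD and put $Y''=\max\{Y_0,Y'\}$. If $x\ge y$, then $P(Y_0\le x,Y''\le y)=P(Y''\le y)$. If $x<y$, then
$$P(Y_0\le x,Y''\le y)=P(Y_0\le x,Y'\le y)\ge K_0(x)P(Y'\le y)\ge K_0(x)P(Y''\le y).$$
Hence the law of $(Y_0,Y_1^r)$ is allowed.

The events $\{Y_1^r\le y\}$ decrease to $\{Y_1\le y\}$, which gives sharpness in (i) and (ii). Lower semicontinuity and Fatou's lemma give $\liminf_rE[g(Y_0,Y_1^r)]\ge E[g(Y_0,Y_1)]$, which gives sharpness in (iv).

**Part 3. Always-takers.** The map $(y_0,y_1)\mapsto(-y_1,-y_0)$ preserves MTR, PQD and the class of gain functions. So the constructions of Part 2 carry over.

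For the lower bounds in (i), (ii) and (iv), $Y_0$ should be as large as possible. Take $Y_0=Y_1$ under MTR. Otherwise, couple the true $A$ comonotonically with $K_1$ and shift $Y_0$ to $+\infty$.

For the upper bounds without NSM, take $Y_0=Y_1-c$ with $c\to\infty$. With NSM, approximate each member of $\Gamma_u[H_0,K_1]$ using $Y_0^r=Y_0+\xi/r$, or $Y_0^r=\min\{Y_1,Y_0+\xi/r\}$ under MTR. Then (iv) follows from (12), (13) and Fatou's lemma, as before.

In (i) and (ii), continuity of $A$ and (3) imply $A(y)\le H_0(y-)$. This proves that the upper bounds are valid. Starting the approximation from the comonotone coupling gives
$$\liminf_rP(Y_0^r\le y_0,Y_1\le y_1)\ge P(Y_0<y_0,Y_1\le y_1)=\min\{H_0(y_0-),K_1(y_1)\},$$
including when $y_1=\infty$. So these bounds are sharp.

**Part 4. The DTE.** Apply (iv) with $g=\mathbf 1[y_1-y_0>\delta]$ and $g_k=\mathbf 1[y_1-y_0\ge\delta+1/k]$. When both envelopes are proper, Lemma 3(b) and (c) give
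$$V_u^+(g_k)=W_u^+(\delta+1/k),\qquad V_u^-(1-g)=W_u^-(\delta).$$
When one of the relevant envelopes is constant, both sides equal one. For $V$, this follows from the calculation in Part 2. For $W$, the first or last term of every partition equals one, and the partition with $n=1$ costs exactly one. This proves (iii). ∎

### Proof of Theorem 2

Represent the given law by a kernel $(\pi_u)$ as in Lemma 2, and keep its $A$ and $N$. Fix $u$, and write $G_0$ and $G_1$ for the marginals of $\pi_u$.

**Part 1. Two independent draws.** Let $X=(X_0,X_1)$ and $X'=(X_0',X_1')$ be independent with law $\pi_u$. Define $X^*=X'$ if $X_0<X_0'$ and $X_1>X_1'$, and $X^*=X$ otherwise. Define $X^{**}$ in the same way with the two draws exchanged. Let $\sigma$ be the common law of $X^*$ and $X^{**}$.

Fix a quadrant $R=R^+(a,b)$. Since $X^*\in R$ implies $X\in R$,
$$\sigma(R)\le\pi_u(R).\tag{14}$$
Next, I claim that
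$$\mathbf 1_R(X^*)+\mathbf 1_R(X^{**})\le\mathbf 1_R(X_0,X_1')+\mathbf 1_R(X_0',X_1).$$
If $(X_0-X_0')(X_1-X_1')<0$, both $X^*$ and $X^{**}$ equal the lower-right corner of the rectangle spanned by the draws. When that corner lies in $R$, so do all four corners, and the claim holds.

Otherwise $X^*=X$ and $X^{**}=X'$. The left side minus the right side is then
$$\big(\mathbf 1[X_0\le a]-\mathbf 1[X_0'\le a]\big)\big(\mathbf 1[X_1>b]-\mathbf 1[X_1'>b]\big)\le0.$$
This proves the claim. Taking expectations gives
$$\sigma(R)\le G_0(a)(1-G_1(b)).\tag{15}$$

**Part 2. An admissible structure.** By (13)–(15), $\sigma$ obeys the quadrant bounds for $\mathcal R\cup\{\mathrm{CPQD}\}$. Lemma 3(a) therefore gives a coupling $\tilde\pi_u$ in the corresponding set $\Gamma_u[G_0,G_1]$ such that
$$\tilde\pi_u\{\Delta\ge\delta\}\ge\sigma\{\Delta\ge\delta\}\ge\big(\pi_u\{\Delta\ge\delta\}\big)^2\qquad\text{for all }\delta.$$
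The last inequality holds because $X^*$ is always one of the two draws.

Requiring the inequality between the outer terms at rational $\delta$ defines a Borel set of pairs $(u,\tilde\pi_u)$. By the selection theorem, $\tilde\pi_u$ can be chosen as a Borel kernel. By Corollary 1 and Lemma 2, the law $\tilde\pi=\int\tilde\pi_u\,du$ lies in $\mathcal I(\mathcal R\cup\{\mathrm{CPQD}\})$. It has the same marginals as $\pi=\int\pi_u\,du$.

Jensen's inequality gives $\tilde\pi\{\Delta\ge\delta'\}\ge(\pi\{\Delta\ge\delta'\})^2$ for rational $\delta'$. Letting $\delta'\downarrow\delta$ yields $1-\Psi^+(\delta)\ge(1-\Psi(\delta))^2$. Exchanging the coordinates and using $R^-$ gives $\Psi^-$.

Taking suprema over $\mathcal I(\mathcal R)$ gives the inequalities for the sharp bounds. Example 3 gives the cases of equality. ∎

### Calculation for Example 4

Take the marginals $\mathrm{Unif}(0,1)$ and $\mathrm{Unif}(1/4,5/4)$, and let $\delta\in[1/2,5/8)$. Put $q=5/4-\delta$ and $r=q-\delta$. Let $\rho=q$ if $u\in\mathcal U$, and $\rho=1$ otherwise. I claim that
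$$W_u^+(\delta)=\rho q\ \text{ without MTR},\qquad W_u^+(\delta)=\tfrac14+\rho r\ \text{ with MTR}.$$
By (13), the partitions $(-\infty,0,q,\infty)$ and $(-\infty,0,r,q,\infty)$ show that $W_u^+(\delta)$ is at most these values.

For the reverse inequality, place a measure $\sigma$ on the segment $\{(x,x+\delta):0<x\le q\}$, with density $\rho$ in $x$. Under MTR, lower the density on $(r,\delta)$ to $(\tfrac14-\rho r)/(\delta-r)$, which lies in $[0,\rho]$. In each case the total mass is the claimed value. By Lemma 3(a) and (c), it suffices to check that $\sigma$ obeys (13).

If a quadrant $R^+(a,b)$ meets the segment, it cuts out an interval $(s,t]\subset(0,q]$, with $G_0(a)\ge t$ and $1-G_1(b)\ge q-s$. Its mass is at most $\rho(t-s)$. The first three entries of (13) are respected because $t-s\le\min\{t,q-s\}$ and $q(t-s)\le t(q-s)$.

Under MTR, the density is the restriction of a $\delta$-periodic function with mass $1/4$ per period, and it is at most one. Hence, for every $v$,
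$$\sigma(R^+(v,v))\le\big(\min\{v,\tfrac14,\tfrac54-v\}\big)^+=G_0(v)-G_1(v).$$
For $v'\ge v$, adding the strip $\{v<y_0\le v'\}$ gives $\sigma(R^+(v',v))\le G_0(v')-G_1(v)$. This implies the fourth entry of (13) and proves the claim.

As $\delta\downarrow1/2$, $1-W_u^+(\delta)$ tends to $1/4$ with neither dependence restriction, $7/16$ with PQD only, $1/2$ with MTR only, and $9/16$ with both. Under NSM, the envelopes $(G_0^U,G_1^L)$ equal the two uniform distributions at every $u$, so these values hold on all of $(0,1)$. Without NSM, the two outer cells contribute zero and the middle range has length $.8$. In that case $\mathcal U$ is null for the binary instrument. This gives the table. ∎
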